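# Circumcentering adaptively relaxed projections: polylogarithmic complexity in fixed dimension without error bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $K$ be any closed convex set that meets an affine subspace $U$ of dimension $n$. We give an explicit adaptive rule for relaxing the exact projections onto $K$ within the Circumcentered-Approximate Reflection Method (CARM). With this rule, CARM reaches a point at distance at most $\varepsilon R$ from $K$ within $(Cn^2\log(2/\varepsilon))^{12n}$ iterations, where $R$ is the initial distance to $K\cap U$ and $C$ is an absolute constant. No error bound is assumed, and no past iterate or hyperplane is stored. If $K$ is semialgebraic, the whole sequence converges faster than every polynomial rate.

The same rule gives gradient descent a bound of this form on every convex function on $\mathbb R^n$ that has a minimizer and a Lipschitz gradient with known constant. In contrast, relaxations in $(0,1]$ that are fixed in advance give CARM only polynomial worst-case rates, even for a line and a plane. Our constants are large, and the results are theoretical.

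## 1 Introduction

The convex feasibility problem (CFP) asks for a common point of finitely many closed convex sets. Pierra's product space [23] turns it into the problem

$$\text{find } z^*\in S:=K\cap U, \tag{1.1}$$

where $K$ is closed and convex, $U$ is an affine subspace and $S\neq\emptyset$.

The Circumcentered-Reflection Method (CRM) [6] solves (1.1), as shown in [7]. Araújo's dissertation [2], and later [3], replaced its projections by outer-approximate ones in the spirit of Fukushima [16]. The resulting method, CARM, converges linearly under an error bound.

Circumcenters can be fast without that hypothesis. For a parabola and a tangent line, CARM halves the error at every step [2, Section 8.1.1], and further families of examples appear in [3, 4]. There is no such guarantee in general: for a line and a plane meeting at a small angle, CRM can need order $\varepsilon^{-2}$ iterations to come within $\varepsilon R$ of $K$. The final remarks of [2] propose studying overrelaxation as a way to accelerate CARM and its alternating projections counterpart.

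We show that, in fixed dimension, relaxation makes CARM fast on every instance of (1.1). Underrelaxation is enough. Our rule replaces $P_K(z_k)$ by $z_k+\lambda_k(P_K(z_k)-z_k)$ with $\lambda_k\in(0,1]$. It produces an iterate with $\operatorname{dist}(z_k,K)\le\varepsilon\operatorname{dist}(z_0,S)$ within

$$\big(2^{16}n^2(4+\log_2(1/\varepsilon))\big)^{12n},\qquad n=\dim U,$$

iterations (Theorem 4.1). The rule is not told $n$ or $\varepsilon$, and it stores $O(n)$ scalars. The result follows from a theorem on gradient descent: in fixed dimension, adaptive stepsizes alone minimize a smooth convex function in polylogarithmically many steps, provided that a minimizer exists and the smoothness constant is known (Theorem 3.5).

The closest earlier work is that of Davis, Drusvyatskiy and Jiang [14]; see also [13]. They interleave short gradient steps with long Polyak steps and obtain local, nearly linear convergence under fourth-order growth and a regularity condition on the Hessian. Their logarithmic exponent is much better than ours, and [14] does not require convexity. Our theorem is global and needs neither a growth condition nor second derivatives. To our knowledge, no polylogarithmic bound was known for gradient descent on general smooth convex functions, even in the plane.

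Three other lines of work should be compared with ours.

- Stepsize schedules such as that of [1] give polynomial, dimension-free rates. Without dependence on the dimension, polynomial rates are the best possible [21].
- For semialgebraic sets, cyclic projections have polynomial rates [11].
- Cutting-plane methods have logarithmic complexity in fixed dimension [21], and recursive versions have polylogarithmic complexity with little memory [9]. These methods choose their query points freely, whereas ours can only move along the current negative gradient.

Several ingredients of our proof have precedents. Nesting long explicit steps with short stabilizing ones is used for stiff differential equations [17]. Geometrically decreasing steps are classical in subgradient methods [18], as is the comparison of explicit and proximal sequences [22]. Angle arguments bound the length of steepest descent curves in finite dimension [20]. The new point is that, under our rule, the starting points of nested phases are seen from the current iterate at pairwise almost obtuse angles. This bounds the depth of the nesting by $3n$.

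Section 2 gathers known facts. Section 3 defines the rule and analyzes it for smooth convex functions. Section 4 applies it to CARM. Section 5 shows that predetermined relaxations and general outer-approximate projections admit no comparable bound. Section 6 lists limitations and open questions.

## 2 Preliminary concepts

Known results are labeled as facts. We include proofs when we need a particular form.

### 2.1 Notation

All spaces are Euclidean. The projector onto a closed convex set $X$ is $P_X$, and $R_X=2P_X-\mathrm{Id}$. The circumcenter $\operatorname{circ}\{x,y,z\}$ is the point of the affine hull of $x,y,z$ that is equidistant from them. Balls are closed, and $n\ge1$.

### 2.2 Relaxed projections and CARM

Following [2, Definition 4.1], a point $p$ is an *outer-approximate projection* of $z$ onto $K$, with parameter $\gamma\in[0,1)$, if $\operatorname{dist}(p,K)\le\gamma\operatorname{dist}(z,K)$ and

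$$\langle z-p,\,y-p\rangle\le0\quad\text{for all }y\in K. \tag{2.1}$$

For $\lambda\in(0,1]$, the *relaxed projection* $z+\lambda(P_K(z)-z)$ has these properties with $\gamma=1-\lambda$ [2, Proposition 4.7]. The CARM step from $z\in U$ is

$$z^+=\operatorname{circ}\{z,\;2p-z,\;R_U(2p-z)\}.$$

**Fact 2.1 (The CARM step; [7], [2, Lemmas 5.1 and 5.3]).** *Let $z\in U$, and let $p\ne z$ satisfy (2.1). Then $z^+$ is the projection of $z$ onto the intersection of $U$ with the hyperplane through $p$ normal to $z-p$. That is,*

$$z^+=z-\frac{\|z-p\|^2}{\|z-P_U(p)\|^2}\,\big(z-P_U(p)\big).$$

*Moreover, $\|z^+-s\|\le\|z-s\|$ for every $s\in S$.*

In particular, replacing $p$ by $z+\lambda(p-z)$ multiplies the displacement $z^+-z$ by $\lambda$.

**Fact 2.2 (Squared distance; see [5]).** *The function $f=\frac12\operatorname{dist}^2(\cdot,K)$ is convex on $U$. Its gradient on $U$ is $z-P_UP_K(z)$, which is 1-Lipschitz.*

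### 2.3 Proximal sequences

Let $f$ be convex and differentiable, with gradient $g$. Given stepsizes $\alpha_k>0$, a *proximal sequence* is defined by

$$y_{k+1}=y_k-\alpha_k\,g(y_{k+1}).$$

The next fact is a discrete form of the regularizing effect of gradient flows [12, 19].

**Fact 2.3 (Proximal sequences).** *Along a proximal sequence, $\|g(y_k)\|$ is nonincreasing and*

$$f(y_{k+1})\le f(y_k)-\alpha_k\|g(y_{k+1})\|^2. \tag{2.2}$$

*If $q>p$ and $t=\sum_{k=p}^{q-1}\alpha_k$, then $\|y_q-y_p\|\le t\|g(y_p)\|$ and, for every $w$,*

$$\|g(y_q)\|^2\le\|g(w)\|^2+\frac{\|y_p-w\|^2}{t^2}. \tag{2.3}$$

*Proof.* Monotonicity of $g$ gives $\langle g(y_k)-g(y_{k+1}),g(y_{k+1})\rangle\ge0$. Hence the gradient norms do not increase, which also bounds $\|y_q-y_p\|$. Convexity gives (2.2).

Put $s=\|g(y_q)\|$. For $p\le k<q$, convexity and (2.2) yield

$$
\begin{aligned}
\|y_k-w\|^2-\|y_{k+1}-w\|^2
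&\ge2\alpha_k\big(f(y_{k+1})-f(w)\big)+\alpha_k^2s^2\\
&\ge2\alpha_k\big(f(y_q)-f(w)\big)+s^2\Big(\alpha_k^2+2\alpha_k\sum_{k<j<q}\alpha_j\Big).
\end{aligned}
$$

Summing, and using $f(y_q)-f(w)\ge-\|g(w)\|\,\|y_q-w\|$, we obtain

$$\|y_p-w\|^2\ge\|y_q-w\|^2-2t\|g(w)\|\,\|y_q-w\|+s^2t^2\ge t^2\big(s^2-\|g(w)\|^2\big).\qquad\square$$

### 2.4 Almost obtuse vectors

The following is a simple case of the linear programming bound for spherical codes [15].

**Fact 2.4 (Almost obtuse vectors).** *If $m$ unit vectors in $\mathbb R^n$ have pairwise inner products at most $c=1/(2n^2)$, then $m\le2n$.*

*Proof.* Their Gram matrix $G$ is positive semidefinite, with trace $m$ and rank at most $n$. Thus $\sum_{j,l}G_{jl}\ge0$ and $\sum_{j,l}G_{jl}^2\ge m^2/n$. Since $(G_{jl}+1)(G_{jl}-c)\le0$ for $j\ne l$,

$$m^2\Big(\frac1n-c\Big)\le\sum_{j,l}(G_{jl}+1)(G_{jl}-c)\le2m(1-c).$$

Therefore $m\le(4n^2-2)/(2n-1)<2n+1$. $\square$

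## 3 Nested Relaxation Rule - NRR

In this section, $f:\mathbb R^n\to\mathbb R$ is convex and attains its minimum, and its gradient $g$ is 1-Lipschitz. We normalize $\min f=0$. We study

$$x_{k+1}=x_k-a_k\,g(x_k)$$

in two versions:

$$a_k=\alpha_k\quad\text{(plain)},\qquad\qquad a_k=\min\Big\{\alpha_k,\ \frac{2f(x_k)}{\|g(x_k)\|^2}\Big\}\quad\text{(truncated)}.$$

The plain version uses no function values. The truncated version will turn out to be CARM. We call $\alpha_k>0$ the *nominal size* of step $k$. If $g(x_k)=0$, the method stops and we extend the sequence by a constant.

### 3.1 The rule

For $d\ge1$, set

$$M_d=2^{10}d^2,\qquad N_d=36M_d^4.$$

**Definition 3.1 (NRR).** Call `Phase(1)` repeatedly, where $x$ always denotes the current iterate:

```
Phase(d):
    σ := ‖g(x)‖;  start a new clock t := 0
    for i = 1, 2, 3, ...
        while 2^i − t > 1
            make one step of nominal size (2^i − t)/(i·N_d)
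            while ‖g(x)‖ > M_d·σ
                call Phase(d+1)
        if ‖g(x)‖ ≤ σ/2, return
```

Every step advances the clocks of all open calls by its nominal size.

We use the following terms.

- A call is a *phase*, of *depth* $d$ and *slope* $\sigma$. Its starting point is its *base*.
- Pass $i$ through the for loop is *sweep* $i$, and $2^i-t$ is the *remaining time*.
- The steps that a phase makes directly are its *own steps*, and the phases that it calls are its *children*.
- An own step together with the children that follow it is a *round*.
- The *error* of a set of steps is the sum of $\alpha_k^2\|g(x_k)\|^2$ over that set.

A phase tries to halve the gradient norm. Each sweep doubles its guess of the time that the gradient flow needs for this, and approaches the guess with geometrically decreasing steps. If a long step makes the gradient large, the children reduce it again.

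Two properties follow directly from the definition. Own steps are made at points where $\|g\|\le M_d\sigma$. The children in one round have slopes above $M_d\sigma$, each at most half of the preceding one.

### 3.2 Comparison with proximal sequences

A *shadow* is a proximal sequence whose stepsizes are the nominal sizes $\alpha_k$. It may start at any index and from any point. Shadows appear only in the analysis. For $s\ge0$, define

$$\Delta(x,s):=\sup_w\big\{f(x)-f(w)-s\|x-w\|\big\}.$$

This quantity is finite, nonnegative and nonincreasing in $s$.

**Lemma 3.2 (One-step comparison).** *In both versions, every shadow with $\|g(y_k)\|\le s$ satisfies*

$$\|x_{k+1}-y_{k+1}\|^2\le\|x_k-y_k\|^2+\alpha_k^2\|g(x_k)\|^2-2\alpha_k\Delta(x_k,s).$$

*Proof.* Write $x=x_k$, $y^+=y_{k+1}$, $v=g(y^+)$, $\alpha=\alpha_k$ and $a=a_k$. Expanding the squares and using convexity, we get

$$
\begin{aligned}
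\|x_{k+1}-y^+\|^2&\le\|x-y^+\|^2-2a\big(f(x)-f(y^+)\big)+a^2\|g(x)\|^2,\\
\|x-y^+\|^2&\le\|x-y_k\|^2+2\alpha\langle v,x-y^+\rangle.
\end{aligned}
$$

Since $\|v\|\le s$, every $w$ satisfies $\langle v,x-y^+\rangle\le f(w)-f(y^+)+s\|x-w\|$. Hence

$$\langle v,x-y^+\rangle\le f(x)-f(y^+)-\Delta(x,s).$$

It remains to check that

$$2(\alpha-a)\big(f(x)-f(y^+)\big)+a^2\|g(x)\|^2\le\alpha^2\|g(x)\|^2.$$

This is clear if $a=\alpha$. Otherwise $a<\alpha$ and $2f(x)=a\|g(x)\|^2$. As $f(y^+)\ge0$, the left side is then at most $\alpha a\|g(x)\|^2$. $\square$

The next lemma shows that a phase follows the shadow of its base closely. It also shows that the negative term in Lemma 3.2 pays for all the error of the phase, when the comparison is with a much slower shadow.

**Lemma 3.3 (Estimates for one phase).** *Consider a phase of depth $d$, base $b=x_p$ and slope $\sigma$. Suppose that the steps $p,\dots,q-1$, with $q>p$, are made while it is open. Let $t$ be its clock after these steps, and let $I$ be its sweep during step $q-1$. Put*

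$$H=2^I\sigma,\qquad W=\sum_{k=p}^{q-1}\alpha_k\,\Delta(x_k,\sigma/512).$$

*Then the following hold.*

(i) *$t\le2^I$ and $W\ge2^{-18}\sigma Ht$. In particular, $W\ge2^{-18}\sigma^2t^2$.*

(ii) *Among the steps $p,\dots,q-1$, the own steps have error at most $W/(144d^4)$, and all the steps together have error at most $W/64$.*

(iii) *Every shadow with $\|g(y_p)\|\le\sigma/512$ satisfies $\|x_q-y_q\|^2\le\|x_p-y_p\|^2-W$.*

(iv) *The shadow $(\bar y_k)$ with $\bar y_p=b$ satisfies $\|x_k-\bar y_k\|\le H/(6M_d)$ for $p\le k\le q$. If $I\ge3$, then $f(b)-f(\bar y_q)\ge\sigma H/128$.*

*Proof.* We use induction on $q-p$, over all phases at once. The first step of a phase is an own step. So the lemma may be applied to every nested phase, cut off at any index up to $q$. Everything below refers to indices up to $q$. Write $M=M_d$, $N=N_d$ and $\delta=\sigma/M$.

*Step 1: own steps and children.* An own step of nominal size $\alpha$, made in sweep $i$ with remaining time $r$, has error at most

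$$\alpha\cdot\frac r{iN}\cdot M^2\sigma^2=\frac{\alpha r\delta^2}{36i}.$$

The own steps from that one to the end of the sweep have total nominal size at most $r$. This gives three bounds:

- (a) Those own steps have error at most $r^2\delta^2/(36i)$.
- (b) The own steps before sweep $i$ have error at most $\sum_{j<i}4^j\delta^2/(36j)\le4^i\delta^2/(36i)$.
- (c) All own steps before index $q$ have error at most $t\,2^I\delta^2/36$.

A child has slope $\sigma'>1024\sigma$, so its property (iii) applies to every shadow of gradient norm at most $2\sigma$. Let such a shadow start at the index $k$ of an own step. Using (iii) for the children and Lemma 3.2 for the own steps, we get, for $k\le l\le q$,

$$\|x_l-y_l\|^2+\sum W'\le\|x_k-y_k\|^2+\big(\text{error of the own steps in }[k,l)\big). \tag{3.1}$$

The sum runs over the children in $[k,l)$, cut off at $l$, and $W'$ is the quantity $W$ of the child.

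*Step 2: one sweep.* Let $s_i\le\sigma$ be the gradient norm of $\bar y$ at the start of sweep $i$. We claim that the clock stays at most $2^i$ during sweep $i$, and that

$$\|g(x)\|\le s_i+10\delta\quad\text{at the end of sweep }i. \tag{3.2}$$

We argue by induction on $i$. The first sweep starts with remaining time 2. For $i\ge2$, the claim for sweep $i-1$ shows that sweep $i$ starts with remaining time at least $2^{i-1}$.

Group the rounds of the sweep into *windows*. A window that starts with remaining time $r$ closes after the first round that leaves remaining time at most $\max\{r/2,1\}$. Number the windows $j=0,1,\dots$. Window $j$ starts with $1<r\le2^{i-j}$, so $j<i$.

We show that at the first index $k$ of window $j$ there is a point $y$ with

$$\|x_k-y\|\le e:=\frac{r\delta}{\sqrt i},\qquad\|g(y)\|^2\le s_i^2+\frac{4j\delta^2}{i}. \tag{3.3}$$

For $j=0$ we take $y=\bar y_k$ and use (3.1), (b) and $r\ge2^{i-1}$.

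Assume (3.3) for window $j$. Then $\|g(y)\|\le s_i+2\delta\le2\sigma$. By (a), the own steps of the window have error at most $e^2/36$. So the shadow started from $y$ at index $k$ satisfies, throughout the window,

$$\|x_l-y_l\|^2+\sum W'\le2e^2. \tag{3.4}$$

By (3.4) and property (i), a child of slope $\sigma'$ advances the clock by at most $2^{10}e/\sigma'$. The reciprocals of the slopes in one round sum to at most $2/(M\sigma)$. A round therefore takes time at most

$$\frac rN+\frac{2^{11}e}{M\sigma}\le\frac rN+\frac{2^{11}r}{M^2}\le\frac r4.$$

Each round of the window starts with remaining time above $r/2$. Hence the remaining time stays at least $r/4$, and the clock stays below $2^i$.

Suppose first that another window follows in the same sweep. Then the present window has taken time at least $r/2$. By (3.4) and property (ii) of the children, its total error is at most

$$\frac{e^2}{36}+\frac{2e^2}{64}\le\frac{e^2}{16}.$$

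Start a new shadow from $x_k$ at index $k$, and let $y'$ be its position at the end of the window. By Lemma 3.2, $y'$ is within $e/4$ of the current iterate. By (2.3) with $w=y$,

$$\|g(y')\|^2\le\|g(y)\|^2+\frac{4e^2}{r^2}=\|g(y)\|^2+\frac{4\delta^2}i.$$

The next window starts with remaining time at least $r/4$, so $y'$ satisfies (3.3) for it.

Suppose instead that the window ends the sweep. Then $r/4\le1$, so $e\le4\delta$. By (3.4), the final iterate is within $8\delta$ of a point of gradient norm at most $s_i+2\delta$. Lipschitz continuity gives (3.2).

*Step 3: the shadow of the base.* Step 2 gives $t\le2^I$. Together with (3.1) and (c), this proves the first part of (iv).

Next we find a point $w$ with

$$f(b)-f(w)\ge\sigma H/128,\qquad\|w-b\|\le H/4. \tag{3.5}$$

Let $I\ge3$. The phase did not return after sweep $I-1$. Since $10\delta\le\sigma/4$, (3.2) forces $s_{I-1}>\sigma/4$. At the start of sweep $I-1$ the clock lies in

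$$[2^{I-2}-1,\,2^{I-2}]\subset[2^{I-3},\,2^{I-2}].$$

By Fact 2.3, the position $w$ of $\bar y$ at that moment satisfies (3.5). Since $f(\bar y_q)\le f(w)$, the proof of (iv) is complete.

If $I\le2$, let $w$ result from one proximal step of size $2^{I-3}\le\frac12$ from $b$. Then $\|w-b\|\le H/8\le\sigma/2$, so $\|g(w)\|\ge\sigma/2$. Now (2.2) gives (3.5).

*Step 4: the lower bound on $W$.* Consider a step $k$ that starts with the clock at most $2^{I-10}$. Then

$$\|x_k-b\|\le\|x_k-\bar y_k\|+\|\bar y_k-b\|\le\frac H{6M}+\frac H{1024}\le\frac H{512}.$$

Thus $f(x_k)\ge f(b)-\sigma H/512$ and $\|x_k-w\|\le H$. By (3.5),

$$\Delta(x_k,\sigma/512)\ge\sigma H\Big(\frac1{128}-\frac1{512}-\frac1{512}\Big)=\frac{\sigma H}{256}.$$

These steps have total nominal size at least $\min\{t,2^{I-10}\}\ge2^{-10}t$. This proves (i).

*Step 5: the total error.* By (c) and (i), the own steps have error at most

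$$\frac{\sigma Ht}{36M^2}\le\frac{W}{144d^4}.$$

By induction, the corresponding bound holds for every nested phase. The nested phases of a fixed depth occupy disjoint sets of steps, and their slopes exceed $\sigma$. Since $\Delta$ is nonnegative and nonincreasing in its second argument, their quantities $W'$ sum to at most $W$. The total error is therefore at most

$$\sum_{d'\ge1}\frac W{144\,d'^4}\le\frac W{64}.$$

This proves (ii). Summing Lemma 3.2 with $s=\sigma/512$ now gives (iii). $\square$

### 3.3 The depth of the nesting

The dimension has played no role so far. It enters only through the next lemma.

**Lemma 3.4 (Bounded depth).** *Every phase has depth at most $3n$.*

*Proof.* Suppose that a phase of depth $D+1$ is called at the point $x=x_q$. The open phases of depths $j=1,\dots,D$ have bases $b_j$ and slopes $\sigma_j$. Each has made a step, so Lemma 3.3 applies to it, with quantities $I_j$ and $H_j$. The calling condition gives $\|g(x)\|>M_j\sigma_j$, and $\sigma_l>M_j\sigma_j$ for $j<l$.

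Put $u_j=b_j-x$. We first show that

$$\|u_j\|\ge H_j/256. \tag{3.6}$$

If $I_j\le2$, Lipschitz continuity gives $\|u_j\|\ge\|g(x)\|-\sigma_j\ge4\sigma_j\ge H_j$. If $I_j\ge3$, let $\bar y$ be the shadow of $b_j$. Convexity and Lemma 3.3(iv) give

$$\|b_j-\bar y_q\|\ge\frac{f(b_j)-f(\bar y_q)}{\sigma_j}\ge\frac{H_j}{128},\qquad\|x-\bar y_q\|\le\frac{H_j}{6M_j},$$

and (3.6) follows.

Fix $j<l\le D$, and put $\eta=256/M_j=1/(4j^2)$. Between the start of phase $l$ and index $q$, a shadow of gradient norm at most $\sigma_j$ moves by at most

$$\sigma_j2^{I_l}\le H_l/M_j\le\eta\|u_l\|. \tag{3.7}$$

We apply (3.7) to two shadows.

The first is the shadow $\bar y$ of phase $j$. Both $b_l$ and $x$ are iterates of that phase, so Lemma 3.3(iv) gives $\|u_l\|\le H_j/(3M_j)+\eta\|u_l\|$. Hence

$$\|u_l\|\le H_j/M_j\le\eta\|u_j\|. \tag{3.8}$$

The second shadow starts from the point $b_j$ at the index where phase $l$ starts. Its gradient norm is $\sigma_j\le\sigma_l/512$. By Lemma 3.3(iii) for phase $l$, at index $q$ it is within $\|b_l-b_j\|$ of $x$. With (3.7), this gives

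$$\|u_j\|-\eta\|u_l\|\le\|u_j-u_l\|.$$

The left side is nonnegative by (3.8). Squaring and using (3.8) again, we obtain

$$\langle u_j,u_l\rangle\le\eta\|u_j\|\,\|u_l\|+\tfrac12\|u_l\|^2\le\frac{\|u_j\|\,\|u_l\|}{2j^2}.$$

So Fact 2.4 applies to the vectors $u_j/\|u_j\|$ with $n\le j\le D$. It gives $D-n+1\le2n$, that is, $D+1\le3n$. $\square$

### 3.4 Complexity

**Theorem 3.5 (Complexity of gradient descent with NRR).** *Let $f:\mathbb R^n\to\mathbb R$ be convex, with 1-Lipschitz gradient $g$ and attained minimum $0$. Let $R=\operatorname{dist}(x_0,\operatorname{argmin}f)$ and $\varepsilon\in(0,1)$. In both the plain and the truncated version, there is an index*

$$j\le\big(2^{15}n^2(7+\log_2(1/\varepsilon))\big)^{12n}$$

*with $\|g(x_j)\|\le\varepsilon R$ and $f(x_j)\le\varepsilon R^2$. Moreover, $\|x_k-x^*\|\le\|x_j-x^*\|$ for all $k\ge j$ and all minimizers $x^*$.*

*Proof.* The shadow of a minimizer $x^*$ is constant. By Lemma 3.3(iii), no iterate is farther from $x^*$ than the base of any earlier phase of depth 1. Taking the minimizer nearest to $x_0$, we get for all $k$

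$$\|g(x_k)\|\le R,\qquad f(x_k)\le R\,\|g(x_k)\|.$$

Let $j$ be the first index at which the method stops or starts a phase of depth 1 and slope at most $\varepsilon R$. Only the bound on $j$ remains to be proved. Put $T=7+\log_2(1/\varepsilon)$ and $N=N_{3n}$.

Every phase started before index $j$ has slope in $(\varepsilon R,R]$. Each completed phase halves the gradient norm. So there are at most $T$ such phases of depth 1, and at most $T$ children in each round.

If such a phase reaches a sweep $I\ge3$, Lemma 3.3(iv) gives $2^I\sigma^2/128\le f(b)\le\sigma R$. Hence it has at most $T$ sweeps. In sweep $i$ the remaining time starts at most $2^i$. By Lemma 3.4, each round multiplies it by at most $1-1/(iN)$. So sweep $i$ has at most $i^2N$ rounds, and the phase has at most $NT^3$ own steps.

It follows that the phases of depth $d$ make at most $(NT^4)^d$ own steps in total. By Lemma 3.4,

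$$j\le2(NT^4)^{3n}\le(2^{15}n^2T)^{12n},$$

where we used $N^{1/4}=9\sqrt6\cdot2^{10}n^2$. $\square$

For an $L$-Lipschitz gradient, the theorem applies to $(f-\min f)/L$. The plain version is then ordinary gradient descent with stepsizes $\alpha_k/L$. It reaches $f(x_j)-\min f\le\varepsilon LR^2$ within the same number of steps, and $L$ is the only constant it needs.

## 4 CARM with nested relaxations

We return to (1.1). Starting from $z_0\in U$, run NRR with the gradient norms $\|z_k-P_UP_K(z_k)\|$. While $z_k\notin K$, set

$$
\begin{aligned}
\lambda_k&=\min\Big\{1,\ \alpha_k\frac{\|z_k-P_UP_K(z_k)\|^2}{\|z_k-P_K(z_k)\|^2}\Big\},\\
p_k&=z_k+\lambda_k\big(P_K(z_k)-z_k\big),\\
z_{k+1}&=\operatorname{circ}\{z_k,\ 2p_k-z_k,\ R_U(2p_k-z_k)\}.
\end{aligned}\tag{4.1}
$$

By Fact 2.1, an iteration needs one projection onto $K$ and one onto $U$. The rule stores $\sigma$, $t$ and $i$ for at most $3n$ open phases. Each $p_k$ is an outer-approximate projection with parameter $1-\lambda_k<1$, although these parameters need not stay away from 1.

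**Theorem 4.1 (CARM without error bound).** *Let $K$ be closed and convex, and let $U$ be an affine subspace of dimension $n$ with $S=K\cap U\ne\emptyset$. Let $z_0\in U$ and $R=\operatorname{dist}(z_0,S)$. The sequence (4.1) is well defined, lies in $U$, is Fejér monotone with respect to $S$ and converges to a point of $S$. For every $\varepsilon\in(0,1)$, some index*

$$j\le\big(2^{16}n^2(4+\log_2(1/\varepsilon))\big)^{12n} \tag{4.2}$$

*satisfies $\operatorname{dist}(z_j,K)\le\varepsilon R$. Consequently, with $c_n=2^{-16}n^{-2}$,*

$$\min_{j\le k}\operatorname{dist}(z_j,K)\le16R\cdot2^{-c_nk^{1/(12n)}}\quad\text{for all }k. \tag{4.3}$$

*Proof.* Identify $U$ with $\mathbb R^n$, and let $f$ be as in Fact 2.2. Its set of minimizers is $S$. So $g(z_k)\ne0$ and $\lambda_k>0$ whenever $z_k\notin K$. By Fact 2.1,

$$z_{k+1}=z_k-\lambda_k\frac{2f(z_k)}{\|g(z_k)\|^2}\,g(z_k)=z_k-\min\Big\{\alpha_k,\frac{2f(z_k)}{\|g(z_k)\|^2}\Big\}\,g(z_k).$$

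This is the truncated version of Section 3. Theorem 3.5 with accuracy $\varepsilon^2/2$ gives (4.2). Solving for $\varepsilon$ gives (4.3), which is trivial when its right side is at least $R$.

Fejér monotonicity is part of Fact 2.1. The sequence is therefore bounded, and by (4.3) it has a cluster point in $S$. Fejér monotonicity makes that point its limit. $\square$

The plain version reads $z_{k+1}=P_U\big(z_k+\alpha_k(P_K(z_k)-z_k)\big)$. So (4.2) also holds for alternating projections with these relaxations, which may be much larger than 2.

An error bound with any exponent now controls the whole sequence.

**Corollary 4.2 (Convergence of the iterates).** *In the setting of Theorem 4.1, suppose that there are $C,\nu>0$ with*

$$\operatorname{dist}(z,S)\le C\operatorname{dist}(z,K)^\nu\quad\text{for all }z\in U\cap B(P_S(z_0);R).$$

*Then the limit $z^*$ of (4.1) satisfies*

$$\|z_k-z^*\|\le2C(16R)^\nu\,2^{-\nu c_nk^{1/(12n)}}\quad\text{for all }k.$$

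*Such constants exist whenever $K$ is semialgebraic.*

*Proof.* By Fejér monotonicity, the iterates stay in the ball, and $\|z_k-z^*\|\le2\operatorname{dist}(z_j,S)$ for all $j\le k$. Now apply (4.3). If $K$ is semialgebraic, the two distances are continuous semialgebraic functions with the same zeros on a compact semialgebraic set. The hypothesis is then Łojasiewicz's inequality [10, Section 2.6]. $\square$

### 4.1 General convex intersection

**Corollary 4.3 (Finitely many sets).** *Let $K_1,\dots,K_m\subset\mathbb R^n$ be closed and convex, with nonempty intersection $X$. Apply (4.1) to $K=K_1\times\dots\times K_m$ and the diagonal subspace $U$, and write $z_k=(x_k,\dots,x_k)$. Then some index $j$ obeying (4.2) satisfies*

$$\Big(\frac1m\sum_{i=1}^m\operatorname{dist}^2(x_j,K_i)\Big)^{1/2}\le\varepsilon\operatorname{dist}(x_0,X).$$

*In particular, the bound on $j$ does not depend on $m$.*

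*Proof.* Here $\dim U=n$, $\operatorname{dist}^2(z_j,K)=\sum_i\operatorname{dist}^2(x_j,K_i)$ and $R=\sqrt m\operatorname{dist}(x_0,X)$. $\square$

### 4.2 Subgradient projections

For a smooth constraint, the exact projection can be replaced by the explicit one of [2, Proposition 8.1]. Let $K=\{h\le0\}$, where $h$ is convex with locally Lipschitz gradient. For $z\notin K$, put

$$\tilde p(z)=z-\frac{h(z)}{\|\nabla h(z)\|^2}\nabla h(z).$$

Let $f$ be the restriction of $\frac12\max\{h,0\}^2$ to $U$. It is convex, and its gradient is locally Lipschitz.

**Corollary 4.4 (Smooth constraints).** *Let $L>0$ be a Lipschitz constant of $\nabla f$ on $U\cap B(P_S(z_0);R)$. Run NRR with the norms $\|\nabla f(z_k)\|$, and run CARM with*

$$p_k=z_k+\lambda_k\big(\tilde p(z_k)-z_k\big),\qquad\lambda_k=\min\Big\{1,\frac{\alpha_k\|\nabla f(z_k)\|^2}{2Lf(z_k)}\Big\}.$$

*Then some index $j$ obeying (4.2) satisfies $h(z_j)\le\varepsilon\sqrt L\,R$. No Slater point is required.*

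*Proof.* The point $p_k$ satisfies (2.1) by convexity of $h$. By Fact 2.1,

$$z_{k+1}=z_k-\lambda_k\frac{2f(z_k)}{\|\nabla f(z_k)\|^2}\nabla f(z_k).$$

This is the truncated version for $f/L$, and the iterates stay in the ball. Section 3 uses Lipschitz continuity only at $P_S(z_0)$, at iterates, and at points obtained from iterates by proximal steps. Proximal steps do not increase the distance to a minimizer, so all these points lie in the ball. Theorem 3.5 therefore applies, with accuracy $\varepsilon^2/2$. $\square$

## 5 Comparing NRR with other relaxations

Theorem 4.1 uses adaptive relaxations and exact projection directions. We show that neither can simply be dropped. For $\omega\in(0,1)$, consider the plane and the line in $\mathbb R^3$ given by

$$U=\{(\xi,\zeta,0)\},\qquad K_\omega=\{e,e'\}^\perp,\qquad e=(\omega,0,\sqrt{1-\omega^2}),\quad e'=(0,1,0).$$

Here $S=\{0\}$, and $\operatorname{dist}^2(z,K_\omega)=\omega^2\xi^2+\zeta^2$ on $U$. Put $u=\zeta/(\omega\xi)$. By Fact 2.1, the CARM step with a $\lambda$-relaxed projection is

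$$\xi^+=(1-a\omega^2)\,\xi,\qquad\zeta^+=(1-a)\,\zeta,\qquad a=\lambda\,\frac{1+u^2}{\omega^2+u^2}. \tag{5.1}$$

For $\lambda=1$ and $|u|=1$, both coordinates shrink in absolute value by $(1-\omega^2)/(1+\omega^2)$ at every step. This is the sharp rate of CRM found in [8]. Taking $\omega=2\varepsilon$ shows that CRM can need order $\varepsilon^{-2}$ iterations.

### 5.1 Predetermined relaxations

**Proposition 5.1 (Adaptivity is necessary).** *Let $(\lambda_k)\subset(0,1]$ be fixed in advance, and let $m\ge1$. There are $\omega$ and $z_0\in U\setminus\{0\}$ such that CARM with the $\lambda_k$-relaxed projections onto $K_\omega$ satisfies*

$$\operatorname{dist}(z_k,K_\omega)\ge\frac{\|z_0\|}{15\,m^{3/2}}\quad\text{for all }k\le m.$$

*Proof.* Put $\omega=1/(5m^{3/2})$ and $\rho=1/(3m)>\omega$. By (5.1), a step maps $u$ to

$$\Phi_\lambda(u)=Au-\frac{Bu}{u^2+A\omega^2},\qquad A=\frac{1-\lambda}{1-\lambda\omega^2}\in[0,1],\quad B=\frac{\lambda(1-\omega^2)^2}{(1-\lambda\omega^2)^2}>0.$$

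Regard $u$ as a complex variable. Then $\Phi_\lambda(\mathrm i)=\mathrm i$. Also,

$$\operatorname{Im}\Phi_\lambda(u)=\Big(A+B\,\frac{|u|^2-A\omega^2}{|u^2+A\omega^2|^2}\Big)\operatorname{Im}u,$$

and the factor in parentheses is finite and positive for $|u|\ge\rho$.

Define nonconstant rational functions by $u_{-1}(u)=-1/u$, $u_0(u)=u$ and $u_{k+1}=\Phi_{\lambda_k}\circ u_k$. We claim that some real $u$ has $|u_k(u)|>\rho$ for all $-1\le k<m$. Suppose that there is none.

On $\Omega=\{\operatorname{Im}u>0,\ |u|>\rho\}$, the function

$$\psi(u)=\frac2\pi\arg\frac{u-\rho}{u+\rho}$$

is bounded, positive and harmonic, and it equals 1 on the upper semicircle $|u|=\rho$. The set $D=\{u: u_k(u)\in\Omega\text{ for }-1\le k<m\}$ is open and bounded, and it contains $\mathrm i$. The function $\Psi=\sum_{k=-1}^{m-1}\psi\circ u_k$ is bounded and harmonic on $D$.

At a nonreal boundary point of $D$, every $u_k$ has positive imaginary part. So some $u_k$ lies on the semicircle, and $\liminf\Psi\ge1$ there. At a real boundary point, our supposition forces $u_k=\pm\rho$ for some $k$, and there are only finitely many such points. The minimum principle for bounded harmonic functions allows finitely many exceptional boundary points, so $\Psi\ge1$ on $D$. But

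$$\Psi(\mathrm i)=(m+1)\frac4\pi\arctan\rho\le\frac8{3\pi}<1.$$

This contradiction proves the claim.

For the real $u$ just found, take $z_0=(1,\omega u,0)$. Since $|u|<1/\rho$, we have $\|z_0\|\le\sqrt2$. In each of the first $m$ steps, $a\le1+\rho^{-2}\le10m^2$. Hence $\xi_k\ge1-10m^3\omega^2\ge\frac12$, and $\operatorname{dist}(z_k,K_\omega)\ge\omega/2$ for $k\le m$. $\square$

### 5.2 General outer-approximate projections

**Proposition 5.2 (Errors in direction cannot be repaired by relaxation).** *Let $\gamma\in(0,1)$, $m\ge1$, $\omega=\gamma/(2\sqrt m)$ and $z_0=(1,0,0)$. There are outer-approximate projections onto $K_\omega$, with parameter $\gamma$, for which CARM satisfies*

$$\operatorname{dist}(z_k,K_\omega)\ge\frac{\gamma}{4\sqrt m}\quad\text{for all }k\le m,$$

*however these projections are relaxed by factors $\lambda_k\in(0,1]$.*

*Proof.* For $z\notin K_\omega$, let $y=(\langle z,e\rangle,\langle z,e'\rangle)$, which equals $(\omega\xi,\zeta)$ on $U$. If $|y_2|\ge\gamma\|y\|$, put $v=y/\|y\|$. Otherwise let $v$ be a unit vector in the same closed quadrant as $y$ with $|v_2|=\gamma$. Define

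$$p=z-\langle y,v\rangle(v_1e+v_2e').$$

Then (2.1) holds with equality. The angle between $y$ and $v$ is at most $\arcsin\gamma$, so $\operatorname{dist}(p,K_\omega)\le\gamma\operatorname{dist}(z,K_\omega)$. The relaxed CARM step is

$$(\xi^+,\zeta^+)=(\xi,\zeta)-\frac{\lambda\langle y,v\rangle}{\omega^2v_1^2+v_2^2}\,(\omega v_1,v_2).$$

Fejér monotonicity gives $|\xi|\le1$, so $0\le\langle y,v\rangle/|v_2|\le|\zeta|+\omega/\gamma$. Since $\zeta v_2\ge0$, we get $|\zeta^+|\le\max\{|\zeta|,\omega/\gamma\}$. Thus $|\zeta_k|\le\omega/\gamma$ for all $k$, and

$$|\xi^+-\xi|\le\frac{2\omega^2}{\gamma^2}=\frac1{2m}.$$

Therefore $\xi_k\ge\frac12$ and $\operatorname{dist}(z_k,K_\omega)\ge\omega/2$ for $k\le m$. $\square$

## 6 Final remarks

For subspaces, no relaxation brings a single CRM step closer to the solution [8]. Over many steps the situation is different. In fixed dimension, adaptive underrelaxation reduces the worst-case number of iterations for approximate feasibility from a power of $1/\varepsilon$ to a power of $\log(1/\varepsilon)$, for arbitrary closed convex sets.

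The constants $M_d$ and $N_d$ were chosen to keep the proof short. They are far too large for computation, and we report no numerical experiments. Without an error bound, our rate concerns the best iterate, since long steps can temporarily increase the distance to $K$.

Two questions remain open. We do not know whether the exponent of the logarithm must grow with the dimension, or whether some relaxation rule achieves $O_n(\log(1/\varepsilon))$ iterations. We also do not know whether a nested rule with moderate constants keeps a polylogarithmic guarantee.
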